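# Approximately Faithful Convex Losses and Their Optimal Prediction Dimension in Bounded Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive independence test asks whether access to $X$ lowers the loss of predicting $Y$. Burkart and Király showed that the set of all convex losses overlooks no dependence. A test can use only finitely many losses, and we determine how much it must then overlook.

Let $Y$ take values in the unit ball of $\mathbb R^q$. Call a set of losses $\varepsilon$-faithful if, whenever $X$ improves none of them, it improves every loss that is convex and 1-Lipschitz in the label by at most $\varepsilon$. For fixed $q$, we prove that an $\varepsilon$-faithful set of convex losses needs total prediction dimension $\Omega(\varepsilon^{-q/2})$. We construct a single smooth convex loss that attains this order. It does not depend on the data distribution, and it covers conditional independence as well.

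For $q=1$ the optimal order $\varepsilon^{-1/2}$ is attained with scalar predictions, whereas quantile losses alone need order $\varepsilon^{-1}$. For $q=2$ scalar predictions are optimal up to a squared logarithm. All statements concern population risks.

## 1. Introduction

### 1.1 Setting: choosing the losses

Burkart and Király [2] reduce independence testing to model comparison. If some predictor of $Y$ from $X$ beats every constant, the two variables are dependent. They call a set of losses *faithful* if every dependence is revealed in this way by one of its members.

Their faithful sets for regression are infinite. They ask whether this is necessary and what suitable sets look like for multivariate labels. They also point out that a test must settle for a finite subset, and they suggest investigating multi-output losses.

This leaves two quantitative questions:

- If none of the chosen losses can be improved by using $X$, how useful can $X$ still be under another loss?
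- Which choice of losses makes this hidden benefit smallest?

We measure the cost of a choice by its *total prediction dimension*, the number of real outputs that must be regressed on the features.

### 1.2 Principal contributions

For labels in the unit ball of $\mathbb R^q$ we prove the following.

- **A lower bound.** Every set of convex losses of total dimension $D$ overlooks a gain of at least $(2D+2)^{-2/q}/120$. The overlooked loss is a convex 1-Lipschitz function of the residual (Theorem 1).
- **Scalar predictions for $q\le2$.** For $q=1$, any $m$ quantile losses overlook a gain of order $1/m$. Adding $m$ squared losses to equally spaced quantile losses reduces this to the optimal order $1/m^2$ (Theorem 2). For $q=2$, a fixed set of scalar losses is optimal up to logarithms (Theorem 3).
- **An optimal loss for every fixed $q$.** There is an explicit convex loss $L_n$ of dimension $(q+1)n^q$ with the following property. For every distribution, and every loss $\ell$ that is convex and 1-Lipschitz in the label,
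$$\text{gain under }\ell\ \le\ 81q^2/n^2+\sqrt{20\cdot\text{gain under }L_n}.$$
This also holds conditionally on a third variable (Theorem 4).

### 1.3 Paper overview

Section 2 reviews earlier work. Section 3 gives the definitions, the lower bound and the two low-dimensional cases. Section 4 constructs and analyses the general loss. Section 5 discusses the scope of the results.

## 2. Losses as summaries of distributions

### 2.1 The state of the art

**Faithful sets.** In [2], quantile losses are shown to be faithful for univariate regression, and the set of all convex losses for multivariate regression. No rate is given for finite subsets.

**Lower bounds on prediction dimension.** The laws that share a minimizer of a $D$-dimensional convex loss contain a flat of codimension at most $D$. This argument is due to Ramaswamy and Agarwal [11] and to Finocchiaro, Frongillo and Waggoner [5]; see [6] for elicitation complexity in general. It already implies that no finite set of convex losses is exactly faithful for regression. Our Lemma 3.4 is a version of it. Approximately consistent surrogates have been studied for particular discrete losses, for example in [14].

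**Expectations of fixed functions.** Gopalan, Okoroafor, Raghavendra, Shetty and Singhal [8] approximate all convex Lipschitz functions on an interval, uniformly within $\varepsilon$, by a linear space of dimension $\widetilde O(\varepsilon^{-2/3})$. They prove that this exponent is optimal for linear spaces. For general $q$, Lu, Roth and Shi [9] use a space of dimension $O(\varepsilon^{-q})$. Squared losses on a basis of either space form an $O(\varepsilon)$-faithful set.

**Convex approximation and transport.** The exponent $q/2$ is familiar from the metric entropy of convex sets and functions [1, 4]. The log-sum-exp term in our loss comes from the dual of entropic optimal transport [7]. Transport potentials serve as multivariate quantiles in [3]. Replacing the pieces of a measure by their barycentres is also a standard device; see [10].

### 2.2 Issues with fixed summaries

A fixed linear space must be accurate wherever the law might concentrate. Quantiles follow the mass, but they leave its position between consecutive quantiles undetermined. Our general loss lets one minimizer choose a partition adapted to the law and report the barycentres of its pieces. For fixed $q$, the resulting dimensions compare as follows.

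| Losses | Label dimension | Total dimension for $\varepsilon$-faithfulness |
|---|---|---|
| Quantile losses, as in [2] | $1$ | $\Theta(\varepsilon^{-1})$ (Theorem 2) |
| Squared losses on the basis of [8] | $1$ | $\widetilde O(\varepsilon^{-2/3})$ |
| Squared losses on the basis of [9] | $q$ | $O(\varepsilon^{-q})$ |
| Best convex losses | $q$ | $\Theta(\varepsilon^{-q/2})$ (Corollary 4.6) |

## 3. Approximate faithfulness

### 3.1 Mathematical setting

Let $B$ be the closed Euclidean unit ball of $\mathbb R^q$. Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $B$. Each $\phi\in\mathcal C$ has the convex 1-Lipschitz extension $x\mapsto\min_{y\in B}(\phi(y)+|x-y|)$ to $\mathbb R^q$. We write $\mu\phi=\int\phi\,d\mu$.

**Definition 3.1.** A *loss* is a function $L:A\times B\to\mathbb R$, bounded below, such that $L(a,\cdot)$ is bounded and Borel for each prediction $a$ in the non-empty set $A$. It is

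1. *convex of dimension $d$* if $A\subseteq\mathbb R^d$ is convex and every $L(\cdot,y)$ is convex;
2. a *reference loss* if every $L(a,\cdot)$ belongs to $\mathcal C$.

The *total dimension* of a finite set of convex losses is the sum of their dimensions.

The point prediction losses of [2] have $A=B$. The absolute loss, the quantile losses, the Euclidean distance and $|y-a|^2/4$ on $B\times B$ are all both convex losses and reference losses.

For a law $\mu$ on $B$, define the risk, the optimal risk and the regret by
$$L(a,\mu)=\int L(a,y)\,\mu(dy),\qquad H_L(\mu)=\inf_a L(a,\mu),\qquad R_L(a,\mu)=L(a,\mu)-H_L(\mu).$$
For both kinds of loss, the infimum can be restricted to a fixed countable set. For convex losses, take a dense subset of the relative interior of $A$. For reference losses, use separability of $C(B)$. In particular, $H_L$ is measurable.

Let $X,Y,Z$ be random variables with $Y\in B$. Write $\mu_Z$ and $\mu_{X,Z}$ for the conditional laws of $Y$. The *gain* from $X$ is
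$$G_L=\mathbb E\,[H_L(\mu_Z)-H_L(\mu_{X,Z})]\ \ge 0 .$$
This is the best risk achievable from $Z$ minus the best risk achievable from $(X,Z)$. Constant $Z$ gives the marginal case. If $a_Z$ is a measurable minimizer for $\mu_Z$, the tower property gives
$$G_L=\mathbb E\,R_L(a_Z,\mu_{X,Z}).\tag{1}$$

**Definition 3.2.** The *defect* of a set $\mathcal L$ of convex losses is the supremum of $G_\ell$ over all reference losses $\ell$ and all $(X,Y,Z)$ such that $G_L=0$ for every $L\in\mathcal L$. The set is *$\varepsilon$-faithful* if its defect is at most $\varepsilon$.

**Remark 3.3.** Defect zero means that $\mathcal L$ reveals every conditional dependence. Indeed, conditional independence makes all gains vanish. Under conditional dependence, there are $\phi\in\mathcal C$ and a rational $c$ such that $\mu_{X,Z}\phi<c<\mu_Z\phi$ with positive probability, because a countable subset of $\mathcal C$ separates laws. By (1), the reference loss $a(\phi(y)-c)$, $a\in[0,1]$, then has positive gain.

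### 3.2 What every finite set overlooks

We first construct a dependence that the given losses cannot see.

**Lemma 3.4.** Let $\mathcal L$ be a set of convex losses of total dimension $D$. Put $N=2D+2$, and let $y_1,\dots,y_N\in B$ be distinct. There is $\xi\in[-1,1]^N$ with $\sum_j\xi_j=0$ and $\sum_j\xi_j^2\ge N/2$ such that the pair defined by
$$\mathbb P(X=\pm1)=\tfrac12,\qquad \mathbb P(Y=y_j\mid X)=\frac{1+X\xi_j}{N}\tag{2}$$
has $G_L=0$ for every $L\in\mathcal L$.

*Proof.* Add the losses, giving each its own prediction. Gains are non-negative and add up, so it suffices to treat one loss $L$ of dimension $D$.

Let $F_j=L(\cdot,y_j)$, extended by $+\infty$ outside $A$. We use the following form of Fenchel duality [12, Theorem 16.4]. If the relative interiors of the domains of proper convex functions $F_j$ intersect, then
$$\inf_a\sum_jF_j(a)=\max\Big\{-\sum_jF_j^*(g_j):\ \sum_jg_j=0\Big\}.$$
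Here the domains coincide and the infimum is finite. Hence there are $g_j\in\mathbb R^D$ and $c_j\in\mathbb R$ with
$$F_j(a)\ge g_j\cdot a+c_j,\qquad \sum_jg_j=0,\qquad \frac1N\sum_jc_j=H_L(\mu),$$
where $\mu$ is uniform on the $y_j$.

Let $\xi$ be a vertex of the polytope
$$\Big\{\xi\in[-1,1]^N:\ \sum_j\xi_j=0,\ \ \sum_j\xi_jg_j=0\Big\}.$$
There are $D+1$ equality constraints, so at least $N-D-1=N/2$ coordinates of $\xi$ equal $\pm1$.

For $x=\pm1$ and every $a$, the risk given $X=x$ is at least $N^{-1}\sum_j(1+x\xi_j)c_j$. The average of these two bounds is $H_L(\mu)$. Since $Y$ has law $\mu$, the gain is zero. ∎

**Theorem 1.** Every set of convex losses of total dimension $D$ has defect at least
$$\tfrac1{120}\,(2D+2)^{-2/q}.$$
The bound is witnessed by a constant $Z$, a binary $X$ and a loss $\ell(a,y)=\phi(y-a)$ on $B\times B$, with $\phi$ convex and 1-Lipschitz. The marginal law of $Y$ depends only on $D$ and $q$.

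*Proof.* Put $N=2D+2$, $\delta=N^{-1/q}$ and $\eta=\delta/5$. The $\delta$-balls around a maximal $\delta$-separated subset of $B$ cover $B$, so this subset has at least $\delta^{-q}=N$ points. Choose $y_1,\dots,y_N$ from it, and take $(X,Y)$ from Lemma 3.4. Fix a unit vector $u$. Replacing $\xi$ by $-\xi$ if necessary, assume $\sum_j\xi_j\,y_j\cdot u\ge0$.

Define
$$z_j=y_j+\eta\xi_ju,\qquad \bar z=\frac1N\sum_jz_j,\qquad \lambda_j(x)=z_j\cdot(x-y_j)+\tfrac12|y_j|^2,$$
$$\phi(x)=\tfrac5{12}\big(\max_j\lambda_j(x)-\bar z\cdot x\big).$$
This function is convex. It is 1-Lipschitz because $|z_j-\bar z|\le2(1+\eta)\le12/5$.

Let $|a|\le\eta$ and $i\ne j$, and put $\rho=|y_i-y_j|\ge5\eta$. Then
$$\lambda_i(y_j-a)-\lambda_j(y_j-a)=-\tfrac12\rho^2+\eta\xi_i\,u\cdot(y_j-y_i)+(z_j-z_i)\cdot a\le-\tfrac12\rho^2+2\eta\rho+2\eta^2<0.$$
So the $j$-th piece is active at $y_j-a$, and
$$\phi(y_j-a)=\phi(y_j)-\tfrac5{12}(z_j-\bar z)\cdot a\qquad(|a|\le\eta).$$

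The marginal risk is therefore constant near $a=0$. By convexity, $0$ is a best constant prediction. By (2), the prediction $a=\eta Xu$ improves on it by
$$\frac{5\eta}{12N}\sum_j\xi_j\,z_j\cdot u\ \ge\ \frac{5\eta^2}{12N}\sum_j\xi_j^2\ \ge\ \frac{\delta^2}{120}.\qquad∎$$

### 3.3 Univariate regression

For $q=1$ and $q=2$, scalar predictions come close to this bound. Write
$$\rho_\alpha(a,y)=\alpha(y-a)_++(1-\alpha)(a-y)_+$$
for the quantile loss. For $0<\alpha<1$, its risk minimizers are exactly the $\alpha$-quantiles.

**Lemma 3.5.** Let $\tau:B\to\mathbb R$ be bounded and Borel, and let $m\ge2$. Suppose that the losses $\rho_{j/m}(a,\tau(y))$, $1\le j<m$, all have gain zero. Then, almost surely, the distribution functions of $\tau$ under $\mu_Z$ and $\mu_{X,Z}$ differ everywhere by at most $1/m$.

*Proof.* Let $c_j$ be the smallest $j/m$-quantile under $\mu_Z$. By (1), it is almost surely a $j/m$-quantile under both laws.

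Call the two distribution functions $F$ and $F'$, in either order. If $F(x)-F'(x)>1/m$, then $F'(x)<j/m<F(x)$ for some $j$. The first inequality forces $c_j>x$. Hence $F(c_j-)\ge F(x)>j/m$, a contradiction. ∎

**Theorem 2.** Let $q=1$ and $m\ge2$.

1. Any $m$ quantile losses have defect at least $1/(2m+2)$. The losses $\rho_{j/m}$, $1\le j<m$, have defect at most $2/m$.
2. Put $x_j=-1+2j/m$. The $2m-1$ point prediction losses
$$\rho_{j/m}(a,y)\quad(1\le j<m),\qquad \big(a-\tfrac12(y-x_j)_+\big)^2\quad(0\le j<m)$$
have defect at most $2/m^2$.

*Proof.* (1) Some interval $(\alpha,\beta)\subseteq[0,1]$ of length at least $1/(m+1)$ contains none of the chosen levels. Let $Y\in\{-1,1\}$, and let $p=\mathbb P(Y=-1\mid X)$ equal $\alpha$ or $\beta$ with equal probability.

On $[-1,1]$, the conditional risk of $\rho_\gamma$ is affine in $a$ with slope $p-\gamma$. For $\gamma\notin(\alpha,\beta)$, one endpoint is optimal for both values of $p$, so the gain is zero. For $\gamma=(\alpha+\beta)/2$, the gain is $(\beta-\alpha)/2$. This proves the lower bound.

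For the upper bound, note that for every reference loss
$$G_\ell\le\mathbb E\sup_{\phi\in\mathcal C}|\mu_Z\phi-\mu_{X,Z}\phi|.\tag{3}$$
By Lemma 3.5 and integration by parts, the supremum is at most $2/m$.

(2) Suppose all $2m-1$ gains vanish, and put
$$U(x)=\int(y-x)_+\,d(\mu_Z-\mu_{X,Z})(y).$$
Almost surely, $U$ is $1/m$-Lipschitz by Lemma 3.5. The squared losses give $U(x_j)=0$ for $j<m$, and $U(1)=0$ trivially. Every point of $[-1,1]$ lies within $1/m$ of one of these zeros, so $|U|\le1/m^2$ there.

Each $\phi\in\mathcal C$ is an affine function plus $\int(y-x)_+\,d\phi'(x)$, where $d\phi'$ is a positive measure on $(-1,1)$ of mass at most 2. The affine part has the same integral under both laws because $U(-1)=0$. Thus the supremum in (3) is at most $2/m^2$. ∎

### 3.4 Bivariate regression

**Theorem 3.** Let $q=2$, $m\ge2$ and $K=\lceil\log_2m\rceil$. There is a set of $3(K+1)(m-1)$ convex losses with scalar predictions whose defect is at most $(14K+20)/m$. Hence $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ such losses suffice for $\varepsilon$-faithfulness as $\varepsilon\to0$.

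*Proof.* We use the hierarchical finite element basis [13]. For $0\le j\le K$, divide $[-1,1]^2$ into squares of side $h_j=2^{1-j}$, and cut each square along the diagonal of direction $(1,1)$. Let $I_j$ be piecewise linear interpolation on this triangulation. Each vertex has a hat function, equal to 1 there and to 0 at the other vertices.

*The losses.* Colour the vertex with grid indices $(i_1,i_2)$ by $i_1+i_2$ modulo 3. Every triangle has three different colours. So the hats $\psi_1,\psi_2,\dots$ of one level and one colour are never positive at the same point.

For each level and colour, set $\tau(y)=i+\psi_i(y)$ where $\psi_i(y)>0$, and $\tau(y)=0$ elsewhere. Take the $m-1$ losses of Lemma 3.5 for this $\tau$.

Suppose all gains vanish. For $0\le x<1$ we have $\{\psi_i>x\}=\{i+x<\tau\le i+1\}$. Applying Lemma 3.5 and integrating over $x$ gives, almost surely,
$$|\mu_Z\psi-\mu_{X,Z}\psi|\le2/m\quad\text{for every hat }\psi.\tag{4}$$

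*The expansion.* Extend $\phi\in\mathcal C$ to the square and assume $\phi(0)=0$. The hat coefficients of $I_0\phi$ have absolute sum at most $4\sqrt2<7$.

For $j\ge1$, the function $I_j\phi-I_{j-1}\phi$ is a combination of the level-$j$ hats at the midpoints $v$ of the edges of level $j-1$. For an edge of direction $u\in\{(1,0),(0,1),(1,1)\}$, the coefficient is
$$\phi(v)-\tfrac12\big(\phi(v-h_ju)+\phi(v+h_ju)\big).$$
Along a grid line, the second differences of $\phi$ are non-negative and telescope. The coefficients on that line therefore have absolute sum at most $h_j|u|$. There are at most $2^j$ relevant lines in each direction, so the absolute sum at level $j$ is at most $2(2+\sqrt2)<7$.

Finally, $|\phi-I_K\phi|\le\sqrt2h_K<3/m$. Together with (4), this yields
$$|\mu_Z\phi-\mu_{X,Z}\phi|\le\frac{14(K+1)+6}{m}.$$
Now apply (3). ∎

## 4. An optimal loss for multivariate regression

### 4.1 Definition of the loss

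Fix $n\ge2$. Put
$$s=n/q,\qquad T=\{s,2s,\dots,ns\}^q,\qquad \varepsilon_n=81q^2/n^2 .$$
Angle brackets $\langle\cdot\rangle$ denote the average over $t\in T$.

Let $\sigma$ be uniform on $\{-1,1\}^q$, and let $t^\sigma$ be the point of $T$ nearest to $t+s\sigma$. For $w:T\to\mathbb R$, define
$$(Qw)(t)=\mathbb E\,w(t^\sigma),\qquad d(t)=\mathbb E\,|t+s\sigma-t^\sigma|,\qquad c(t)=1+\langle d\rangle-d(t).$$

The matrix $Q$ is the $q$-fold tensor power of the simple random walk on a path that stays put when it tries to leave. That walk is symmetric, irreducible and aperiodic. Hence $0\preceq I-Q\preceq2I$, and the kernel of $I-Q$ consists of the constants.

From a uniform starting point, each coordinate tries to leave with probability $1/n$. So $\langle d\rangle\le qs/n=1$, and
$$\langle c\rangle=1,\qquad c+d\le2.\tag{5}$$

**Definition 4.1.** A prediction is a pair $a=(w,v)$ with $w:T\to\mathbb R$ and $v:T\to\mathbb R^q$. Set
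$$S_a(y)=\big\langle e^{(t-v(t))\cdot y-w(t)}\big\rangle,$$
$$L_n(a,y)=\log S_a(y)+\big\langle cw+\tfrac12\,w\,(I-Q)w+|v|^2\big\rangle .$$

This is a log-sum-exp of affine functions of $a$ plus a convex quadratic. It is smooth and convex, and its dimension is $(q+1)n^q$. To a prediction we associate
$$k_a(t,y)=\frac{e^{(t-v(t))\cdot y-w(t)}}{S_a(y)},\qquad p_a=c+(I-Q)w,\qquad b_a=2v.$$
Since $\langle k_a(\cdot,y)\rangle=1$, the functions $k_a(t,\cdot)$ describe a soft partition of $B$.

### 4.2 The elicited summary

At a minimizer, $p_a$ and $b_a$ are the masses and first moments of the pieces of this partition.

**Lemma 4.2.** The loss $L_n$ is bounded below. For every law $\mu$ on $B$, its risk has a unique minimizer $a$ with $\langle w\rangle=0$. This minimizer depends continuously on $\mu$ in the weak topology and satisfies
$$p_a(t)=\int k_a(t,y)\,\mu(dy),\qquad b_a(t)=\int y\,k_a(t,y)\,\mu(dy).\tag{6}$$

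*Proof.* By (5), adding a constant to $w$ leaves the loss unchanged. On the subspace $\langle w\rangle=0$, the quadratic form is positive definite. Jensen's inequality gives $\log S_a(y)\ge\langle(t-v)\cdot y-w\rangle$, which yields a lower bound for $L_n$ that is uniform in $y$.

On this subspace the risk is strongly convex, uniformly in $\mu$. Its gradient at any fixed point is weakly continuous in $\mu$. This gives existence, uniqueness and continuity. The equations (6) say that the derivatives in $w(t)$ and $v(t)$ vanish. ∎

For the rest of this subsection, fix $\mu$ and its minimizer $a$, and drop the subscript $a$. Introduce the exponential family
$$f(\theta)=\log\int\frac{e^{\theta\cdot y}}{S(y)}\,\mu(dy),\qquad \nu_\theta(dy)=\frac{e^{\theta\cdot y-f(\theta)}}{S(y)}\,\mu(dy),\qquad\theta\in\mathbb R^q .$$
The function $f$ is smooth and convex. It is 1-Lipschitz because $\nabla f(\theta)$ is the mean of $\nu_\theta$. Put
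$$\kappa(t)=\mathbb E f(t+s\sigma)-f(t)\ \ge0 .$$

The next lemma is a discrete maximum principle. It says that no piece of the partition is heavy, and that a piece is exponentially light where $f$ is strongly curved.

**Lemma 4.3.** For every $t\in T$, as measures on $B$,
$$k(t,y)\,\mu(dy)\ \le\ 2e^{3-\kappa(t)}\,\nu_t(dy).$$

*Proof.* Let $r=f-w$ on $T$, and let $r^*=\max_Tr$. By the definitions,
$$k(t,y)\,\mu(dy)=e^{r(t)-v(t)\cdot y}\,\nu_t(dy).\tag{7}$$
By (6), $|v|=|b|/2\le p/2$. Integrating (7) therefore gives
$$e^{r}\le p\,e^{p/2}.\tag{8}$$

Since $f$ is 1-Lipschitz,
$$Qf(t)\ge\mathbb Ef(t+s\sigma)-d(t)=f(t)+\kappa(t)-d(t).$$
Using $w=f-r$, the bound $Qr\le r^*$ and (5), we obtain
$$p=c+(f-Qf)-r+Qr\ \le\ 2-\kappa-r+r^*.\tag{9}$$

At a point where $r=r^*$, inequality (9) gives $p\le2$. Then (8) gives $e^{r^*}\le2e$. Substituting this into (9) shows that $e^{r+p+\kappa}\le2e^3$ on all of $T$. The density in (7) is at most $e^{r+p/2}\le e^{r+p}$, and the claim follows. ∎

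Now fix $\phi\in\mathcal C$. For a non-zero finite measure $\nu$ on $B$ with barycentre $\bar y$, define the Jensen gap
$$J(\nu)=\nu\phi-\nu(B)\,\phi(\bar y)=\min_\lambda\int(\phi-\lambda)\,d\nu .$$
The minimum runs over the affine minorants $\lambda$ of $\phi$ on $B$, and a supporting function at $\bar y$ attains it. The second formula shows that $J$ is positively homogeneous and increasing in $\nu$.

**Lemma 4.4.** $\big\langle e^{-\kappa(t)}J(\nu_t)\big\rangle\le2q^2/n^2$.

*Proof.* Let $g(y)$ be the subgradient of least norm of the extension of $\phi$. It is Borel and satisfies $|g|\le1$. Define
$$\Gamma(\theta)=\int g(y)\cdot\big(y-\nabla f(\theta)\big)\,\nu_\theta(dy)=\frac12\iint\big(g(y)-g(y')\big)\cdot(y-y')\,\nu_\theta(dy)\,\nu_\theta(dy').$$
The subgradient inequality gives $J(\nu_\theta)\le\Gamma(\theta)$. The last integrand is non-negative because $\phi$ is convex. Differentiating under the integral gives
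$$\Gamma=\operatorname{div}F,\qquad\text{where } F(\theta)=\int g\,d\nu_\theta\ \text{ and }\ |F|\le1.\tag{10}$$

We compare $\Gamma(t)$ with its average over a grid cell. Let $h$ be uniform on $[-s/2,s/2]^q$. Given $h$, draw independent signs with $\mathbb E[s\sigma_i\mid h]=2h_i$. Then $\sigma$ is uniform on $\{-1,1\}^q$, and convexity of $f$ gives
$$2\,\mathbb E[f(t+h)-f(t)]\ \le\ \mathbb Ef(t+2h)-f(t)\ \le\ \kappa(t).$$

The density of $\nu_{t+h}\otimes\nu_{t+h}$ with respect to $\nu_t\otimes\nu_t$ is
$$\exp\big(h\cdot(y+y')-2[f(t+h)-f(t)]\big).$$
By Jensen's inequality, its mean over $h$ is at least $e^{-\kappa(t)}$ for all $y,y'$. Since the integrand of the double integral is non-negative,
$$e^{-\kappa(t)}\,\Gamma(t)\le\mathbb E\,\Gamma(t+h).$$

For uniform $t\in T$, the point $t+h$ is uniform on a cube of side $ns$. By (10), each $\partial_iF_i$ has average at most $2/(ns)$ on this cube. So $\Gamma$ has average at most $2q/(ns)=2q^2/n^2$. ∎

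### 4.3 Reading expectations off a prediction

For $\phi\in\mathcal C$, let $M_\phi$ be the set of $(\beta,\gamma)\in[-2,0]\times B$ such that $\phi(0)+\beta+\gamma\cdot y\le\phi(y)$ on $B$. For an arbitrary prediction $a$, define
$$\widehat E_a\phi=\phi(0)+\Big\langle\max_{(\beta,\gamma)\in M_\phi}\big(\beta\,p_a(t)+\gamma\cdot b_a(t)\big)\Big\rangle .$$
This number depends only on $a$ and $\phi$.

**Proposition 4.5.** For every law $\mu$ on $B$, every prediction $a$ and every $\phi\in\mathcal C$,
$$-\sqrt{20R_{L_n}(a,\mu)}\ \le\ \mu\phi-\widehat E_a\phi\ \le\ \varepsilon_n+\sqrt{20R_{L_n}(a,\mu)} .$$

*Proof.* First consider the minimizer $a^*=(w^*,v^*)$, with associated $k,p,b$. By (6), we have $p>0$, $\langle p\rangle=1$ and $b/p\in B$.

At any $y_0\in B$, the function $\phi$ has a supporting affine function with slope $\gamma\in B$. Its offset $\beta=\phi(y_0)-\phi(0)-\gamma\cdot y_0$ lies in $[-2,0]$. Hence $\widehat E_{a^*}\phi=\langle p\,\phi(b/p)\rangle$. Since $\langle k(\cdot,y)\rangle=1$, Lemmas 4.3 and 4.4 give
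$$0\ \le\ \mu\phi-\widehat E_{a^*}\phi=\big\langle J(k(t,\cdot)\mu)\big\rangle\ \le\ 4e^3q^2/n^2\ \le\ \varepsilon_n.\tag{11}$$

Now let $a=(w^*+\Delta w,\ v^*+\Delta v)$ be arbitrary. The log-sum-exp term is convex, and the gradient of the risk vanishes at $a^*$. Therefore
$$R_{L_n}(a,\mu)\ \ge\ \big\langle\tfrac12\Delta w\,(I-Q)\Delta w+|\Delta v|^2\big\rangle\ \ge\ \tfrac14\big\langle(p_a-p)^2+|b_a-b|^2\big\rangle .$$
The last step uses $(I-Q)^2\preceq2(I-Q)$.

Every element of $M_\phi$ has norm at most $\sqrt5$. By the Cauchy–Schwarz inequality,
$$|\widehat E_a\phi-\widehat E_{a^*}\phi|\le\sqrt{20R_{L_n}(a,\mu)}.$$
Combine this with (11). ∎

### 4.4 Marginal and conditional faithfulness

**Theorem 4.** Let $q\ge1$ and $n\ge2$. For all random variables $X,Y,Z$ with $Y\in B$, and every reference loss $\ell$,
$$G_\ell\ \le\ \frac{81q^2}{n^2}+\sqrt{20\,G_{L_n}} .$$
In particular, the single convex loss $L_n$, of dimension $(q+1)n^q$, has defect at most $81q^2/n^2$.

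*Proof.* Let $a_Z$ be the minimizer for $\mu_Z$ from Lemma 4.2, and put $R=R_{L_n}(a_Z,\mu_{X,Z})$. Apply Proposition 4.5 at $a_Z$, first to $\mu_Z$ and then to $\mu_{X,Z}$. For all $\phi\in\mathcal C$ simultaneously,
$$\mu_Z\phi\ \le\ \widehat E_{a_Z}\phi+\varepsilon_n\ \le\ \mu_{X,Z}\phi+\varepsilon_n+\sqrt{20R}.$$
Take $\phi=\ell(\alpha,\cdot)$ and the infimum over predictions $\alpha$. This gives
$$H_\ell(\mu_Z)-H_\ell(\mu_{X,Z})\le\varepsilon_n+\sqrt{20R}.$$
Take expectations, and use Jensen's inequality together with $\mathbb ER=G_{L_n}$ from (1). ∎

**Corollary 4.6.** For $0<\varepsilon\le1$, let $D_q(\varepsilon)$ be the least total dimension of an $\varepsilon$-faithful set of convex losses for labels in $B$. Then
$$\tfrac12(120\varepsilon)^{-q/2}-1\ \le\ D_q(\varepsilon)\ \le\ (q+1)\big\lceil9q/\sqrt\varepsilon\,\big\rceil^q .$$
Thus $D_q(\varepsilon)=\Theta(\varepsilon^{-q/2})$ for fixed $q$ as $\varepsilon\to0$. The same bounds hold if only constant $Z$ is allowed.

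*Proof.* Rearrange the bound of Theorem 1, and take $n=\lceil9q/\sqrt\varepsilon\rceil$ in Theorem 4. ∎

**Remark 4.7 (one surrogate for all reference losses).** Given a prediction $a$ and a reference loss $\ell$, choose $\alpha$ to minimize $\widehat E_a\ell(\alpha,\cdot)$ up to $\eta>0$. Two applications of Proposition 4.5 give, for every $\mu$,
$$R_\ell(\alpha,\mu)\le\varepsilon_n+\sqrt{80R_{L_n}(a,\mu)}+\eta .$$
So a predictor with small excess $L_n$-risk can be converted, without refitting, into a nearly optimal predictor for each reference loss.

**Remark 4.8 (known marginal).** Suppose $Z$ is constant and the losses may depend on the law of $Y$. Let $a$ be the minimizer for that law, and use squared losses on the $(q+1)n^q$ scalar labels $k_a(t,Y)$ and $Y_i\,k_a(t,Y)$. If all their gains vanish, then (6) holds almost surely for the law of $Y$ given $X$, so $G_{L_n}=0$. In this setting, scalar predictions attain the order of Theorem 1 for every fixed $q$.

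## 5. Discussion

For bounded labels of fixed dimension $q$, the best set of convex losses with $D$ outputs has defect of exact order $D^{-2/q}$. This has three consequences for the framework of [2].

- **The limit of finite sets.** No choice of convex losses improves this order, even with knowledge of the marginal law of $Y$.
- **The choice of losses.** The quantile losses are exactly faithful, but their finite subsets are quadratically larger than necessary.
- **Nonlinear summaries.** The exponent $2/3$ of [8] is optimal for expectations of fixed functions on an interval. Minimizers of convex losses reach the exponent $1/2$.

The results have some limitations. They concern population risks, and do not bound the sample size or computation needed to fit the predictors. The upper and lower bounds on the defect differ by a factor of order $q^2$, so sharpness is claimed only for fixed $q$. Finally, for $q\ge3$ our distribution-independent construction fits all its outputs jointly. We do not know whether a fixed set of losses with scalar or $B$-valued predictions can attain the same order.
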